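\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Rounds and Passes for Determinant Maximization\\ under Partition Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much interaction is needed for \emph{determinant maximization} under a \emph{partition constraint}. The input is a set of $n$ vectors in $\R^d$ divided into groups, and we must select $k_i$ vectors from group $i$, with $k=\sum_i k_i\ge d$. Composable coresets achieve an approximation factor of $d^{O(d)}$ in one round, while offline algorithms achieve $e^{O(d)}$.

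We show that closing this gap takes polylogarithmically many rounds. Already for $k=d$, unit quotas and \emph{two} machines, a randomized $e^{O(d)}$-approximation with communication quasi-polynomial in $d$ needs $(\log d)^{1/8-o(1)}$ rounds. The same bound holds for streaming passes. The hard inputs have exponentially many vectors with $O(\log d)$-bit entries. Without the constraint, two machines need only one round.

Conversely, for arbitrary quotas and any number of machines, $R$ rounds of coresets of size $O(kd)$ give a factor of $O(d^{1/R})^d$. For $B$-bit integer entries, the same algorithm runs in $R$ passes, with factor $O((d(B+\log d))^{1/R})^d$ and memory polynomial in $R$, $k$, $B$ and $\log n$. Local computation is unrestricted throughout. Hence, when $k$ and $B$ are at most polynomial in $d$, the worst-case number of passes needed for an $e^{O(d)}$-approximation in $\poly(d,\log n)$ space is $(\log d)^{\Theta(1)}$.
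\end{abstract}

\section{Introduction}

Determinant maximization asks for a few vectors that together span as much volume as possible. It models the choice of a diverse summary of a data set, and in statistics it is known as D-optimal design. For a finite collection $S$ of vectors in $\R^d$, write
\[
L(S)=\sum_{v\in S}vv^\top .
\]
Given a collection $V$ of $n$ vectors and an integer $k\ge d$, the task is to find $k$ distinct items $S\subseteq V$ that maximize $\det L(S)$. For $k=d$ there is an $e^{d+o(d)}$-approximation \cite{Nik15}, and a factor of $c^d$ is NP-hard for some $c>1$ \cite{DEFM15}.

\textbf{Partition constraints.}
A summary often has to represent several groups in prescribed proportions. The input is then partitioned into groups $P_1,\dots,P_s$ with quotas $k_1,\dots,k_s\ge1$ that sum to $k$, and $S$ is \emph{feasible} if $|S\cap P_i|=k_i$ for all $i$. We write $\OPT(U)$ for the largest value of $\det L(S)$ over feasible $S\subseteq U$. Offline, this constraint does not change the order of the best approximation factor. Convex relaxations estimate the optimum within $e^{O(d)}$ \cite{NS16,MNST20}, and recent algorithms find solutions of that quality \cite{SV26,BX26,Lad26}.

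\textbf{Composable coresets.}
When the data is spread over several machines, each machine can send a small subset of its vectors to an aggregator, which solves the problem on their union. Such subsets are called composable coresets \cite{IMMM14}. For the unconstrained problem with $k=d$, the best factor achievable with coresets of polynomial size is $d^{\Theta(d)}$ \cite{IMOR20,MIOR19}. Mahabadi and Vuong \cite{MV22} obtained the factor $d^{O(d)}$ under partition constraints, with coresets of size $kd$. So here, too, the constraint does not change the order of the factor.

These results leave a gap between $d^{O(d)}$ and $e^{O(d)}$. We ask how many rounds of communication, or passes over a stream, it takes to close the gap, and whether the constraint remains harmless when one does.

\textbf{Prior work.}
The closest work is \cite{MV22}, which treats a single round. One-pass streaming algorithms and lower bounds for the unconstrained problem appear in \cite{MRWZ20,WY22}. Trade-offs between rounds and approximation are known for other selection problems, such as maximum coverage \cite{AK18}. We know of no published trade-off of this kind for determinant maximization under partition constraints.

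\subsection{Our Results}

The models are defined in Section~\ref{sec:models}. They charge for communication and memory, but not for local computation. Table~\ref{tab} summarizes the results.

\begin{table}[!htb]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
interaction & size & approximation & reference\\ \hline
$1$ round & $kd$ per machine & $d^{O(d)}$ & \cite{MV22}\\ \hline
$R$ rounds & $16kd$ per machine and round & $O(d^{1/R})^d$ & Theorem~\ref{thm:rounds}\\ \hline
$R$ passes & $O(RkK)$ vectors & $O(K^{1/R})^d$ & Theorem~\ref{thm:passes}\\ \hline
$R$ rounds or passes & $\exp((\log d)^{O(1)})$ bits & at least $\exp\big(d\,(\log d)^{1/2-o(1)}/R^4\big)$ & Theorem~\ref{thm:lower}\\ \hline
\end{tabular}
\caption{\small Partition constraints with $k\ge d$. Here $K=O(d(B+\log d))$ for $B$-bit entries. The last row is a lower bound for $k=d$ and $R\le(\log d)^{1/8-o(1)}$.}
\label{tab}
\end{table}

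\textbf{Algorithms.}
We first show that $R$ rounds reduce the loss per dimension from $\poly(d)$ to $O(d^{1/R})$.

\begin{theorem}\label{thm:rounds}
For every partition constraint with $k\ge d$ and every $R\ge1$, there is a deterministic $R$-round composable coreset with approximation factor $\big(200\,(2d)^{1/R}\big)^d$. Each machine sends at most $16kd$ vectors per round. Between rounds, the aggregator broadcasts one real $d\times d$ matrix and $s$ real numbers.
\end{theorem}

In particular, $\lceil\log_2 2d\rceil$ rounds give the factor $400^d$. The bounds do not depend on $n$, on the number of machines, or on the conditioning of the input. The algorithm also runs on a stream.

\begin{theorem}\label{thm:passes}
Suppose the entries of the input vectors are integers of absolute value at most $2^B$, where $B\ge1$. There is $K=O(d(B+\log d))$ such that, for every partition constraint with $k\ge d$ and every $R\ge1$, a deterministic $R$-pass algorithm achieves the factor $(200\,K^{1/R})^d$. Its memory consists of at most $8RkK$ labeled input vectors.
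\end{theorem}

\paragraph{Lower bounds.}
Our main result is that interaction is necessary even between two parties.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $d,r,b,g$ be positive integers with $b\ge d\ge16$ and
\[
25\le g\le \frac{c}{r^4\,\ln\ln d}\sqrt{\frac{\ln d}{\ln\ln b}} .
\]
No randomized two-party protocol with $r$ messages and $b$ bits in total achieves the factor $e^{gd/8}$ with probability $2/3$ for determinant maximization in $\R^d$ with $d$ groups of quota one. This holds already for inputs with $\log n=O(d+\log b)$ and integer entries of absolute value at most $2d$.
\end{theorem}

The constraint is the cause of this lower bound. Without it, and with $k=d$, two machines achieve the factor $(4e)^d$ by sending $2d$ vectors each, once (Remark~\ref{rem:two}).

\paragraph{Application.}
Together, the theorems determine up to a polynomial the number of passes needed to match the offline guarantee.

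\begin{corollary}\label{cor}
Consider partition constraints with $d\le k\le\poly(d)$ and integer entries of at most $\poly(d)$ bits. With $\poly(d,\log n)$ bits of memory, $O(\log d)$ passes suffice for an $e^{O(d)}$-approximation, and $\Omega\big((\log d)^{1/8}/(\log\log d)^{3/8}\big)$ passes are necessary in the worst case.
\end{corollary}

We do not determine the exponent of $\log d$, which lies between $1/8$ and $1$. Our algorithms do not cover $k<d$ or more general matroids.

\subsection{Overview of the Techniques}

\noindent\textbf{Averaging certificates.}
By Hadamard's inequality, every positive definite matrix $Y$ bounds the optimum in terms of the values $v^\top Yv$. After round $r$, the aggregator finds a matrix $Y_r$ whose bound is nearly tight for the vectors it has received. The constraint may force it to use short vectors from one group and to discard long vectors from another, so the matrices $Y_r$ need not be monotone in $r$. We combine them by an iterated geometric mean $G_r$. Unlike a sum, this mean respects the separate scale of each group.

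\noindent\textbf{A potential for the unsent vectors.}
We must show that $G_R$ is a good certificate for the vectors that were never sent. We measure these vectors by a Schatten quasi-norm with exponent $r/(r+1)$. H\"older's inequality and the Araki--Lieb--Thirring inequality show that one more round multiplies this potential by a quantity the aggregator already controls. The dimension is paid for only once, at the start, and its $R$-th root appears in the final bound. Each round after the first is a threshold filter, which is why the algorithm works on a stream. Quotas are handled by peeling, as in \cite{AHY08,MV22}.

\noindent\textbf{Lower bounds.}
We first turn pointer chasing into a question about low-dimensional vectors, which we call \emph{drifts}. Either a few drifts sum to zero, or one linear functional is negative on all of them. We then turn each drift into a Markov chain on arrays of symbols. The groups and the coordinates are both indexed by the states, and the input vectors are signed square roots of the rows of the transition matrices.

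If some drifts cancel, the average of their chains is almost doubly stochastic, and a permanent inequality gives a large determinant. Otherwise all chains move down a common height function. The constraint forces a solution to take one step from \emph{every} state, so its determinant is small. Linear height functions play a similar role in the geometric constructions of graphs with many induced matchings \cite{FLNRRS02,GKK12}. Here the number of drifts must be superpolynomial in the number of states, which we achieve by spreading each step over many symbols.

\section{Preliminaries}

Let $[n]=\{1,\dots,n\}$. Equal vectors at different input positions are different items. We assume that $|P_i|\ge k_i$ for all $i$. We also assume that no input vector is zero, since zero vectors only serve to fill quotas. We write $e_d$ for the elementary symmetric polynomial of degree $d$. Negative powers of a positive semidefinite matrix are taken on its range.

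\subsection{Rounds and Passes}\label{sec:models}

In an \emph{$R$-round composable coreset}, the input is divided arbitrarily among machines. In each round, every machine sends some of its vectors to an aggregator, which may then broadcast a message. The approximation factor is $\alpha$ if the set $U$ of all vectors sent satisfies $\OPT(V)\le\alpha\,\OPT(U)$. The case $R=1$ is the usual notion.

An \emph{$R$-pass algorithm} reads the vectors and their group labels $R$ times, in an arbitrary fixed order. Its memory is the information it keeps between consecutive items. In a \emph{two-party protocol}, Alice and Bob each hold part of the input and exchange arbitrary messages, using shared randomness. In both models the output is a feasible list of input vectors.

An $R$-pass algorithm gives a two-party protocol with at most $2R$ messages, each a memory state. An $R$-round protocol for two machines also gives one with at most $2R$ messages, because Bob can play the aggregator.

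\subsection{Matrix Inequalities}

Let $\|\cdot\|_p$ be the Schatten $p$-norm. The following facts are standard \cite{Bha97}.

\begin{fact}\label{fact}
Let $A,A'\succeq0$ and $0<\theta\le1$.
\begin{enumerate}
\item[(a)] (H\"older) $\|XZ\|_p\le\|X\|_{p_1}\|Z\|_{p_2}$ whenever $1/p=1/p_1+1/p_2\le1$.
\item[(b)] (Araki--Lieb--Thirring) $\|A^{\theta/2}A'^{\theta/2}\|_{2/\theta}^{2/\theta}\le\Tr(AA')$.
\item[(c)] (L\"owner--Heinz) If $A\preceq A'$ have the same range, then $A'^{-\theta}\preceq A^{-\theta}$.
\item[(d)] The map $A\mapsto\Tr A^\theta$ is concave, and (Rotfel'd) $\Tr(A+A')^\theta\le\Tr A^\theta+\Tr A'^\theta$.
\end{enumerate}
\end{fact}

For $G,Y\succ0$ and $0<t\le1$, the \emph{weighted geometric mean} is $G\#_tY=G^{1/2}(G^{-1/2}YG^{-1/2})^tG^{1/2}$. It satisfies
\begin{equation}\label{eq:mean}
\det(G\#_tY)=(\det G)^{1-t}(\det Y)^t,\qquad v^\top(G\#_tY)v\le(v^\top Gv)^{1-t}(v^\top Yv)^t .
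\end{equation}
The inequality is Jensen's inequality in an eigenbasis of $G^{-1/2}YG^{-1/2}$.

\subsection{Certificates}

By the Cauchy--Binet formula and Hadamard's inequality, every $S$ and every $Y\succ0$ satisfy
\begin{equation}\label{eq:had}
\det L(S)\le \frac{e_d\big((v^\top Yv)_{v\in S}\big)}{\det Y}.
\end{equation}
Let $D(U,Y)$ be the maximum of the right side over feasible $S\subseteq U$. To see that this bound can be made nearly tight, we use the relaxation of Madan, Nikolov, Singh and Tantipongpipat \cite{MNST20}.

\begin{theorem}[{\cite[Theorem 1.1]{Lad26}}]\label{thm:gap}
Let $\mathcal P\subseteq[0,1]^U$ be the convex hull of the indicator vectors of the feasible subsets of $U$. Let $\mathcal Z$ be the set of $z\in\R^U$ whose sum over every $d$-element subset of a feasible set is nonnegative. Then
\[
\sup_{x\in\mathcal P}\ \inf_{z\in\mathcal Z}\ \det\Big(\sum_{v\in U}x_ve^{z_v}vv^\top\Big)\le e^{2d}\,\OPT(U).
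\]
\end{theorem}

\begin{lemma}\label{lem:cert}
If $\OPT(U)>0$, then there is $Y\succ0$ with $D(U,Y)\le e^{3d}\,\OPT(U)$.
\end{lemma}

\begin{proof}
The determinant in Theorem~\ref{thm:gap} is continuous, quasi-concave in $x$, and convex in $z$ by Cauchy--Binet. By Sion's minimax theorem, there is $z\in\mathcal Z$ for which its maximum over $x$ is at most $2e^{2d}\OPT(U)$. This maximum is positive. Let $x$ attain it, and put $Y=(\sum_v x_ve^{z_v}vv^\top)^{-1}$. First-order optimality gives $\sum_{v\in S}e^{z_v}v^\top Yv\le d$ for every feasible $S\subseteq U$. Since $z\in\mathcal Z$,
\[
e_d\big((v^\top Yv)_{v\in S}\big)\le e_d\big((e^{z_v}v^\top Yv)_{v\in S}\big)\le d^d/d!\le e^d/2.
\]
Finally, $1/\det Y\le2e^{2d}\OPT(U)$.
\end{proof}

\subsection{Permanents and Pointer Chasing}

\begin{theorem}[\cite{Gur08}]\label{thm:gurvits}
Every nonnegative $d\times d$ matrix $A$ satisfies
\[
\per A\ge e^{-d}\inf_{\lambda\in\R^d_{>0}}\frac{\prod_x\sum_yA(x,y)\lambda_y}{\prod_y\lambda_y}.
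\]
\end{theorem}

In \emph{$p$-step pointer chasing}, Alice holds $f_A:[N]\to[N]$ and Bob holds $f_B:[N]\to[N]$, where $N$ is even. Put $f_t=f_A$ for odd $t$ and $f_t=f_B$ for even $t$. Let $u_0=1$ and $u_t=f_t(u_{t-1})$. The parties must compute the parity of $u_p$.

\begin{theorem}[\cite{NW93,Yeh20}]\label{thm:pc}
A randomized protocol for $p$-step pointer chasing with fewer than $p$ messages and error at most $1/3$ communicates $\Omega(N/p^2)-O(p\log N)$ bits.
\end{theorem}

\section{The First Phase: Peeled Spanners}

Call $C\subseteq X$ a \emph{spanner} of $X$ if $vv^\top\preceq L(C)$ for every $v\in X$. Both parts of the next lemma are known. The first is a volumetric spanner \cite{BMV23}, and the second is the filter of Woodruff and Yasuda \cite{WY22}. We include the short proofs.

\begin{lemma}\label{lem:spanner}
\begin{enumerate}
\item[(a)] Every finite $X\subseteq\R^d$ has a spanner of size at most $2d$.
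\item[(b)] Suppose $X$ has integer entries of absolute value at most $2^B$. Scan $X$, starting from $C=\emptyset$, and add $v$ to $C$ whenever $vv^\top\not\preceq L(C)$. The result is a spanner of size $O(d(B+\log d))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Assume $|X|>2d$, and work in the span of $X$, of dimension $d'\le d$. Choose $C$ of size $2d$ to maximize $\det L(C)$, and put $\lambda_{uv}=u^\top L(C)^{-1}v$. Exchanging $u\in C$ for $v\notin C$ multiplies the determinant by $(1-\lambda_{uu})(1+\lambda_{vv})+\lambda_{uv}^2$, which is at most $1$. Summing over $u$ gives $(2d-d')(1+\lambda_{vv})\le2d$. Hence $\lambda_{vv}\le1$.

(b) The set $C$ is a spanner because $L(C)$ only grows. Track the product of the nonzero eigenvalues of $L(C)$. An insertion that preserves the rank at least doubles it. An insertion that raises the rank multiplies it by the squared distance from $v$ to the current span. The product of these squared distances is the Gram determinant of independent integer vectors, so it is at least $1$. Thus $2^{|C|-d}\le(|C|\,d\,4^B)^d$, which gives the bound.
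\end{proof}

\begin{remark}\label{rem:two}
Consider the unconstrained problem with $k=d$ and two machines, and let $U$ be the union of their spanners from Lemma~\ref{lem:spanner}(a). If $V$ spans $\R^d$, then \eqref{eq:had} with $Y=L(U)^{-1}$ gives
\[
\OPT(V)\le\det L(U)\le\binom{4d}{d}\OPT(U)\le(4e)^d\,\OPT(U).
\]
\end{remark}

We treat rounds and passes together and call them \emph{phases}. A \emph{cell of group $i$} is the set of items of $P_i$ held by one machine. In the streaming model, all of $P_i$ is one cell. Let $K=2d$ in the distributed model, and let $K$ be the size bound of Lemma~\ref{lem:spanner}(b) in the streaming model.

\begin{definition}[First phase]\label{def:first}
In each cell $X$ of group $i$, store disjoint sets $C_1,\dots,C_{k_i}$ of size at most $K$, where $C_j$ is a spanner of $X\setminus(C_1\cup\dots\cup C_{j-1})$. Let $U_1$ be the set of all stored items.
\end{definition}

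On a stream this takes one pass: we run $k_i$ copies of the filter, and each copy hands the items it rejects to the next. A cell stores at least $\min\{k_i,|X|\}$ items, so $U_1$ contains a feasible set.

Moreover, $\OPT(V)>0$ implies $\OPT(U_1)>0$, by the exchange argument of \cite{MV22}. Let $S$ be a feasible set that spans $\R^d$, and let $v\in S\setminus U_1$ belong to group $i$. One of the $k_i$ spanners in the cell of $v$ is disjoint from $S$, and its span contains $v$. Some element of that spanner can replace $v$ without reducing the span of $S$. Repeating this moves $S$ into $U_1$. We may therefore assume from now on that $\OPT(U_1)>0$.

\section{Multi-Round Coresets for Partition Constraints}

We measure the vectors that have not yet been stored by the following potential. Up to normalization, it is the optimal value of one of Kiefer's design criteria \cite{Kie74}.

\begin{definition}[Potential]
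For a finite set $X\subseteq\R^d$, a matrix $G\succ0$ and an integer $r\ge1$, let
\[
\Phi_r(X,G)=\max_{H\in\operatorname{conv}\{vv^\top:\,v\in X\}}\Big(\Tr\big[(G^{1/2}HG^{1/2})^{r/(r+1)}\big]\Big)^{r+1},
\]
with $\Phi_r(\emptyset,G)=0$.
\end{definition}

Taking $H=vv^\top$ shows that
\begin{equation}\label{eq:single}
(v^\top Gv)^r\le\Phi_r(X,G)\qquad\text{for all }v\in X.
\end{equation}
In the next lemma, the hypothesis involves only the current matrix $G$, while the conclusion holds for every future certificate $Y$.

\begin{lemma}\label{lem:step}
Let $r\ge0$, $t=1/(r+1)$, $\beta>0$, $G\succ0$ and $A\succeq0$. Write $\tilde v=G^{1/2}v$ and $\tilde A=G^{1/2}AG^{1/2}$. Suppose that every $v\in X$ lies in the range of $A$ and satisfies $\tilde v^\top\tilde A^{-t}\tilde v\le\beta^t$. Then, for every $Y\succ0$,
\[
\Phi_{r+1}(X,G\#_tY)\le\beta\,\Tr(AY).
\]
\end{lemma}

\begin{proof}
Replacing $(v,A,Y,G)$ by $(\tilde v,\tilde A,G^{-1/2}YG^{-1/2},I)$ changes neither side, so assume $G=I$. Then $G\#_tY=Y^t$. Fix $H\in\operatorname{conv}\{vv^\top:v\in X\}$. Its range lies in that of $A$, and $\Tr(HA^{-t})\le\beta^t$. Let $p=2(r+1)/(r+2)$, so that $1/p=1/2+t/2$. By Fact~\ref{fact}(a) and (b),
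\[
\|H^{1/2}Y^{t/2}\|_p\le\|H^{1/2}A^{-t/2}\|_2\,\|A^{t/2}Y^{t/2}\|_{2/t}\le\big(\beta\,\Tr(AY)\big)^{t/2}.
\]
The left side, raised to the power $2/t=p(r+2)$, equals $\big(\Tr[(Y^{t/2}HY^{t/2})^{(r+1)/(r+2)}]\big)^{r+2}$.
\end{proof}

\subsection{The Algorithm}

Let $U_r$ be the set of all items stored in phases $1,\dots,r$. In the distributed model, these are the items sent to the aggregator.

\begin{definition}[Later phases]\label{def:alg}
Start with $G_0=I$ and $\beta_{i,0}=K$ for each group $i$. After phase $r\ge1$:
\begin{enumerate}
\item Choose, by a fixed rule, a matrix $Y_r\succ0$ with $D(U_r,Y_r)\le e^{3d}\OPT(U_r)$, as in Lemma~\ref{lem:cert}.
\item Let $\tau_{i,r}>0$ be the $k_i$-th largest value of $v^\top Y_rv$ over $v\in U_r\cap P_i$.
\item Set $G_r=G_{r-1}\#_{1/r}Y_r$ and $\beta_{i,r}=9\,\tau_{i,r}\,\beta_{i,r-1}$, and broadcast them.
\end{enumerate}
In phase $r+1$, put $t=1/(r+1)$, and write $\tilde v=G_r^{1/2}v$ and $\tilde A=G_r^{1/2}AG_r^{1/2}$. Each cell of group $i$ starts with empty sets $F_1,\dots,F_{k_i}$ and maintains
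\[
A_j=\frac1K\,L(C_j\cup F_j),
\]
where the $C_j$ are its spanners from the first phase. It scans its items $v\notin U_r$. If
\begin{equation}\label{eq:test}
\tilde v^\top\tilde A_j^{-t}\tilde v>\beta_{i,r}^{\,t}
\end{equation}
for some $j$, then $v$ is stored and added to $F_j$ for the least such $j$.
\end{definition}

\begin{lemma}\label{lem:inv}
For every $r\ge1$ and every cell $X$ of group $i$:
\begin{enumerate}
\item[(a)] $\Phi_r(X\setminus U_r,G_r)\le\beta_{i,r}$;
\item[(b)] each set $F_j$ built in phase $r+1$ has at most $8K$ elements.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $r$. At most $k_i-1$ items of $U_r\cap P_i$ satisfy $v^\top Y_rv>\tau_{i,r}$. Therefore:
\begin{center}
$(*)$\quad among any $k_i$ disjoint subsets of $U_r\cap P_i$, one has $v^\top Y_rv\le\tau_{i,r}$ for all its items.
\end{center}

\emph{Part (a) for $r=1$.} By $(*)$, some matrix $A=L(C_j)/K$ has $\Tr(AY_1)\le\tau_{i,1}$. Every $v\in X\setminus U_1$ satisfies $vv^\top\preceq KA$. Lemma~\ref{lem:step} with $t=1$ and $\beta=K$ gives $\Phi_1(X\setminus U_1,G_1)\le K\tau_{i,1}\le\beta_{i,1}$.

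\emph{Part (a) for $r$ implies (b) for $r$.} Put $t=1/(r+1)$, $\theta=1-t$ and $\beta=\beta_{i,r}$. Suppose an insertion changes $A_j$ from $A$ to $A'=A+vv^\top/K$. Since $vv^\top\preceq L(C_j)$, we have $A\preceq A'\preceq2A$. By concavity, Fact~\ref{fact}(c) and \eqref{eq:test},
\[
\Tr\tilde A'^{\,\theta}-\Tr\tilde A^\theta\ \ge\ \frac\theta K\,\tilde v^\top\tilde A'^{-t}\tilde v\ \ge\ \frac\theta K\,2^{-t}\beta^t .
\]
Let $W=|F_j|/K$, and assume $W>0$. Sum over the insertions and use Rotfel'd's inequality. Since $F_j\subseteq X\setminus U_r$, part (a) gives
\[
W\theta\,2^{-t}\beta^t\ \le\ \Tr\Big[\Big(\frac1K\sum_{v\in F_j}\tilde v\tilde v^\top\Big)^{\theta}\Big]\ \le\ W^\theta\,\Phi_r(X\setminus U_r,G_r)^t\ \le\ W^\theta\beta^t .
\]
Hence $W\le2\theta^{-1/t}=2(1+1/r)^{r+1}\le8$.

\emph{Part (b) for $r$ implies (a) for $r+1$.} An item $v\in X\setminus U_{r+1}$ failed the test \eqref{eq:test} for every $j$ when it was scanned. Afterwards the matrices $A_j$ grew, but their ranges did not change. By Fact~\ref{fact}(c), each final $A_j$ satisfies the hypothesis of Lemma~\ref{lem:step} for the set $X\setminus U_{r+1}$. The sets $C_j\cup F_j$ are disjoint and have size at most $9K$. By $(*)$, some $j$ has $\Tr(A_jY_{r+1})\le9\tau_{i,r+1}$. Lemma~\ref{lem:step} now gives
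\[
\Phi_{r+1}(X\setminus U_{r+1},G_{r+1})\le9\,\tau_{i,r+1}\,\beta_{i,r}=\beta_{i,r+1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:approx}
For every $R\ge1$, we have $\OPT(V)\le(9e^3K^{1/R})^d\,\OPT(U_R)$.
\end{lemma}

\begin{proof}
For $v\in P_i$, let $w_r(v)=v^\top Y_rv$ if $v\in U_r$, and let $w_r(v)=\tau_{i,r}$ otherwise. We claim that
\begin{equation}\label{eq:prod}
(v^\top G_rv)^r\le K\,9^r\,w_1(v)\cdots w_r(v).
\end{equation}
This is trivial for $r=0$. If $v\notin U_r$, the right side is $\beta_{i,r}$, and the claim follows from \eqref{eq:single} and Lemma~\ref{lem:inv}(a). If $v\in U_r$, then \eqref{eq:mean} gives $(v^\top G_rv)^r\le(v^\top G_{r-1}v)^{r-1}w_r(v)$, and we use induction.

Fix a feasible $S\subseteq V$. The values of $w_r$ on $S\cap P_i$ are values of distinct items of $U_r\cap P_i$, together with copies of $\tau_{i,r}$. After sorting, they are dominated term by term by the $k_i$ largest values in $U_r\cap P_i$. Hence
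\[
\frac{e_d\big((w_r(v))_{v\in S}\big)}{\det Y_r}\le D(U_r,Y_r)\le e^{3d}\,\OPT(U_R)\qquad(1\le r\le R).
\]
By \eqref{eq:mean}, $\det G_R=\prod_r(\det Y_r)^{1/R}$. Apply \eqref{eq:had} with $G_R$, then \eqref{eq:prod}, and then H\"older's inequality to the sum that defines $e_d$. This gives
\[
\det L(S)\le(9K^{1/R})^d\prod_{r=1}^R\left(\frac{e_d\big((w_r(v))_{v\in S}\big)}{\det Y_r}\right)^{1/R}\le(9e^3K^{1/R})^d\,\OPT(U_R).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:rounds} and~\ref{thm:passes}]
The factors follow from Lemma~\ref{lem:approx}, since $9e^3<200$. By Definition~\ref{def:first} and Lemma~\ref{lem:inv}(b), a machine stores at most $8K\sum_ik_i=8kK$ items per phase. On a stream, each phase is one pass, and at the end we output the best feasible subset of $U_R$. We label each stored item with its position, its group, its phase and its index $j$. All matrices and thresholds are determined by the labeled items, so they need not be kept in memory.
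\end{proof}

\section{Lower Bounds}

We now prove Theorem~\ref{thm:lower}. Fix integers $\ell\ge4$ and $g\ge25$, and an instance of $(\ell-1)$-step pointer chasing on $[N]$. Call the instance \emph{odd} or \emph{even} according to the parity of $u_{\ell-1}$.

\subsection{From Pointers to Drifts}

For functions $a,a':[q]\to\R$, let $\E a$ be the average over $[q]$, and let $\ip a{a'}=\E[aa']$ and $\|a\|^2=\ip aa$. Put $\eta=1/(16\ell^2)$. Fix public \emph{codewords}
\[
\chi_t,\ \xi_{t,u}:[q]\to\{-1,1\}\qquad(0\le t<\ell,\ u\in[N]),
\]
each of mean zero, whose pairwise inner products are at most $\eta$ in absolute value. They exist for some even $q=O(\ell^4\log(\ell N))$: choose random signs on the first half of $[q]$, negate them on the second half, and apply Hoeffding's inequality with a union bound.

Consider the directed graph whose vertices are the pairs $(t,u)$ and whose edges are of two kinds.
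\begin{itemize}
\item For $1\le t<\ell$ and $u\in[N]$, there is a \emph{forward} edge $(t-1,u)\to(t,f_t(u))$. It belongs to the party who knows $f_t$.
\item For each odd $u$, there is a \emph{return} edge $(\ell-1,u)\to(0,u_0)$. It belongs to Alice.
\end{itemize}
The \emph{drift} of an edge $(t,u)\to(t',u')$ is
\[
a=\tfrac18\big(\chi_{t'}+\xi_{t',u'}-\chi_t-\xi_{t,u}\big).
\]
Every drift has mean zero and takes values in $[-1/2,1/2]$.

\begin{lemma}\label{lem:drift}
\begin{enumerate}
\item[(a)] In an odd instance, there are drifts $a_1,\dots,a_\ell$ with $\sum_ta_t=0$ and $\sum_{t,t'}\ip{a_t}{a_{t'}}^2\le\ell$.
\item[(b)] In an even instance, there is $w:[q]\to[-2\ell^2,2\ell^2]$ with $\E w=0$ and $\|w\|^2\le3\ell^3$ such that $\ip aw\le-1/16$ for every drift $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The vertices $(t,u_t)$ form a directed cycle of length $\ell$, and its drifts telescope to zero. At most $3\ell$ ordered pairs of its edges share a vertex, and each such pair contributes at most $1/16$ to the sum. Any other pair shares no codeword and contributes at most $\eta^2/16$.

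(b) Take
\[
w=-\sum_{t=0}^{\ell-1}\big(t\,\chi_t+\ell\,\xi_{t,u_t}\big).
\]
The absolute values of the coefficients sum to at most $2\ell^2$, and their squares sum to at most $2\ell^3$. Thus $\|w\|^2\le2\ell^3+4\ell^4\eta\le3\ell^3$. The inner product of $w$ with any codeword differs from the coefficient of that codeword by at most $2\ell^2\eta=1/8$. So $\ip w{\chi_t+\xi_{t,u}}$ is within $1/4$ of
\[
\pi(t,u)=-t-\ell\cdot\mathbf 1[u=u_t].
\]
Along a forward edge, $\pi$ drops by at least $1$, because $u=u_{t-1}$ implies $f_t(u)=u_t$. A return edge starts at some $u\ne u_{\ell-1}$, since $u_{\ell-1}$ is even. Along it, $\pi$ drops from $-(\ell-1)$ to $-\ell$. In both cases $\ip aw\le(-1+1/2)/8$.
\end{proof}

\subsection{From Drifts to Vectors}

For a sufficiently large absolute constant $C$, set
\[
J=9216\,g\ell^3,\quad m=\lceil Cg\ell^5\ln^2(g\ell)\rceil,\quad\sigma=\sqrt{gm},\quad T=\sigma\ln(2\sigma),\quad M=2T+2g.
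\]
Since $g\le\sigma\le m$, we have $M\le4\sqrt{gm}\,\ln(2m)$. It follows that $JM/(m\sqrt\ell)=O(g\ln C/\sqrt C)$. We can therefore fix $C$ so that
\begin{equation}\label{eq:param}
m\ge J\qquad\text{and}\qquad\frac{JM}{m\sqrt\ell}\le\frac g2 .
\end{equation}

Let $\Omega=[q]^{J\times m}$ be the set of arrays with $J$ rows of $m$ symbols each, and let $d_0=|\Omega|=q^{Jm}$. A drift $a$ defines a Markov chain on $\Omega$ with transition matrix $\Gamma_a$. In one step, independently in each row, the chain picks a uniformly random position and overwrites it with a new symbol. The new symbol equals $\omega\in[q]$ with probability $(1+a(\omega))/q$.

For $\alpha>0$, let $\rho(\alpha)$ be the least integer power of two that is at least $\sqrt\alpha$, and let $\rho(0)=0$. Thus $\alpha\le\rho(\alpha)^2\le4\alpha$.

\begin{definition}[Hard input]\label{def:hard}
The coordinates are indexed by $\Omega$. For each $x\in\Omega$ there is a group of quota one, which contains the following vectors.
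\begin{itemize}
\item For each drift $a$ and each $\varepsilon\in\{-1,1\}^\Omega$, the \emph{step vector} $\big(\varepsilon_y\,\rho(\Gamma_a(x,y))\big)_{y\in\Omega}$. It is held by the owner of the corresponding edge.
\item For each $y\in\Omega$, the \emph{short vector} with entry $\rho(e^{-M})$ in coordinate $y$ and zeros elsewhere. It is held by Alice.
\end{itemize}
\end{definition}

Each party can build its vectors without communication. Let $\OPT$ be the optimum of this input. It is the largest squared determinant of a matrix whose row $x$ comes from group $x$.

\begin{lemma}\label{lem:odd}
In an odd instance, $\OPT\ge\exp\big(-(g/2+2)\,d_0\big)$.
\end{lemma}

\begin{proof}
Take $a_1,\dots,a_\ell$ from Lemma~\ref{lem:drift}(a), and let $\Gamma=\frac1\ell\sum_t\Gamma_{a_t}$. The rows of $\Gamma$ sum to one. We first show that its columns nearly do. Summing over the overwritten symbols, column $y$ of $\Gamma_a$ has sum
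\[
\kappa_a(y)=\prod_{j=1}^J\Big(1+\frac1m\sum_{i=1}^ma(y_{ji})\Big).
\]
For uniformly random $y\in\Omega$, we get $\E\kappa_a=1$ and $\E[\kappa_a\kappa_{a'}]=(1+\ip a{a'}/m)^J$. Let $\kappa=\frac1\ell\sum_t\kappa_{a_t}$. We use $(1+\alpha)^J\le1+J\alpha+J^2\alpha^2$ for $|J\alpha|\le1$, which applies because $m\ge J$. The linear terms cancel, since $\sum_ta_t=0$. Hence
\[
\E(\kappa-1)^2\le\frac{J^2}{m^2\ell^2}\sum_{t,t'}\ip{a_t}{a_{t'}}^2\le\frac{J^2}{m^2\ell}.
\]
Put $\delta=\E(\kappa-1)_+$. Then $\delta\le J/(m\sqrt\ell)$, so $\delta M\le g/2$ by \eqref{eq:param}.

Let $Q(x,y)=\Gamma(x,y)/\max\{1,\kappa(y)\}$. Its row and column sums are at most one, and its entries sum to $(1-\delta)d_0$. By coupling the row deficits with the column deficits, we obtain a nonnegative matrix $Z$ with total sum $\delta d_0$ such that $Q+Z$ is doubly stochastic. For every $\lambda\in\R_{>0}^\Omega$, the weighted AM--GM inequality gives
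\[
\prod_x\sum_y\big(Q(x,y)+e^{-M}Z(x,y)\big)\lambda_y\ \ge\ \prod_{x,y}\lambda_y^{Q(x,y)}\big(e^{-M}\lambda_y\big)^{Z(x,y)}\ =\ e^{-\delta Md_0}\prod_y\lambda_y .
\]
By Theorem~\ref{thm:gurvits}, $\per(Q+e^{-M}Z)\ge e^{-(1+g/2)d_0}$.

Now choose a random vector $v_x$ from each group $x$, independently. With probability $1/2$, take a step vector with a uniformly random drift among $a_1,\dots,a_\ell$ and uniformly random signs. Otherwise, take the short vector whose coordinate is drawn from row $x$ of $Q+Z$. Then $\E[v_x(y)v_x(y')]=0$ for $y\ne y'$, and $\E[v_x(y)^2]\ge\frac12(Q+e^{-M}Z)(x,y)$. When we expand the squared determinant, the terms that come from two different permutations have mean zero, as in the Godsil--Gutman estimator \cite{GG81}. Therefore
\[
\OPT\ \ge\ \E\Big[\det\big(v_x(y)\big)_{x,y}^2\Big]\ =\ \per\big(\E[v_x(y)^2]\big)_{x,y}\ \ge\ 2^{-d_0}e^{-(1+g/2)d_0}.\qedhere
\]
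\end{proof}

\begin{lemma}\label{lem:even}
In an even instance, $\OPT\le\exp\big(-(g-4)\,d_0\big)$.
\end{lemma}

\begin{proof}
Take $w$ from Lemma~\ref{lem:drift}(b), and put $z=w/(288\ell^3)$. Then $\E z=0$ and $|z|\le1$. By the choice of $J$,
\begin{equation}\label{eq:z}
J\|z\|^2\le g/3\qquad\text{and}\qquad J\ip az\le-2g\quad\text{for every drift }a.
\end{equation}
Since $e^\alpha\le1+\alpha+\alpha^2$ for $|\alpha|\le1$, we also have
\begin{equation}\label{eq:mgf}
\ln\E[(1+a)e^z]\le\ip az+2\|z\|^2,\qquad\ln\E e^{\alpha z}\le\alpha^2\|z\|^2\quad(|\alpha|\le1).
\end{equation}

Define the \emph{height} of a state by $h(x)=\sum_{j,i}z(x_{ji})$. The rows move independently, so
\[
\sum_y\Gamma_a(x,y)e^{h(y)}=e^{h(x)}\,\big(\E[(1+a)e^z]\big)^J\prod_{j=1}^J\Big(\frac1m\sum_{i=1}^me^{-z(x_{ji})}\Big)\le e^{h(x)+\psi(x)},
\]
where
\[
\psi(x)=-2g+2J\|z\|^2+\sum_{j=1}^J\ln\Big(\frac1m\sum_{i=1}^me^{-z(x_{ji})}\Big).
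\]
The function $\psi$ does not depend on $a$, so this bound holds for all drifts at once. Let $x\in\Omega$ be uniformly random. Jensen's inequality over $x$, with \eqref{eq:z} and \eqref{eq:mgf}, gives the first bound below. Jensen's inequality over $i$ gives the second:
\begin{equation}\label{eq:psi}
\E\psi\le-2g+3J\|z\|^2\le-g,\qquad\psi(x)\ge-2g-h(x)/m .
\end{equation}

To handle the short vectors, we truncate the height. We have $\E h=0$, and $\E e^{\pm h/\sigma}\le\exp(Jm\|z\|^2/\sigma^2)\le e^{1/3}$. Hence
\begin{equation}\label{eq:tail}
\E(\pm h-T)_+\le\sigma e^{-T/\sigma}\,\E e^{\pm h/\sigma}\le1 .
\end{equation}
Let $Y$ be the diagonal matrix with entries $e^{\min\{h(y),T\}}$. By \eqref{eq:tail}, $\ln\det Y\ge-d_0$.

A step vector $v$ in group $x$ has $v^\top Yv\le4e^{h(x)+\psi(x)}$, and a short vector has $v^\top Yv\le4e^{T-M}$. By \eqref{eq:psi} and $M=2T+2g$,
\[
\big(T-M-h(x)-\psi(x)\big)_+\le\big(-T-(1-1/m)h(x)\big)_+\le\big(-h(x)-T\big)_+ .
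\]
So every vector $v$ in group $x$ satisfies
\[
\ln(v^\top Yv)\le\ln4+h(x)+\psi(x)+(-h(x)-T)_+ .
\]
A feasible set has exactly one vector from each group. Thus \eqref{eq:had}, \eqref{eq:psi} and \eqref{eq:tail} give
\[
\frac{\ln\OPT}{d_0}\le\ln4+\E h+\E\psi+\E(-h-T)_++1\le-g+4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\ell=r+3\le4r$. For small enough $c$, the hypothesis implies $g\ell\le\ln d\le\ln b$. Choose an even $N=b^{O(1)}$ for which the bound of Theorem~\ref{thm:pc}, with $p=\ell-1$, exceeds $b+1$. Then $\ln q=O(\ln\ln b)$, and
\[
\ln d_0=Jm\ln q=O\big(g^2r^8(\ln\ln d)^2\ln\ln b\big)=O(c^2\ln d).
\]
So $d_0\le d$ if $c$ is small enough.

Place $\nu=\lfloor d/d_0\rfloor$ copies of the input of Definition~\ref{def:hard} on disjoint sets of coordinates. For each remaining coordinate, add a group that contains only the corresponding standard basis vector. The new input has $d$ groups of quota one, and its optimum is $\OPT^\nu$. The ratio between the lower bound for odd instances and the upper bound for even instances is
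\[
\exp\big((g/2-6)\,\nu d_0\big)>e^{gd/8},
\]
by Lemmas~\ref{lem:odd} and~\ref{lem:even}, because $g\ge25$ and $\nu d_0\ge d/2$.

A party who outputs an $e^{gd/8}$-approximate solution can therefore read the parity of $u_{\ell-1}$ from its determinant, and announce it with one more bit. This solves $(r+2)$-step pointer chasing with $r+1$ messages and $b+1$ bits, contradicting Theorem~\ref{thm:pc}.

It remains to check the size of the input. There are at most $d(\ell N2^d+d)$ vectors. Nonzero transition probabilities are at least $(2mq)^{-J}\ge d_0^{-2}$. Also $M\le m$ by \eqref{eq:param}, so $e^{-M}\ge d_0^{-2}$. Hence the absolute value of every nonzero entry is a power of two in $[1/d,1]$. Multiplying all vectors by $2^{\lceil\log_2d\rceil}$ makes the entries integers of absolute value at most $2d$, and it does not change any approximation factor.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
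For the upper bound, apply Theorem~\ref{thm:passes} with $R=\lceil\log_2K\rceil=O(\log d)$.

For the lower bound, suppose an algorithm achieves the factor $e^{C_0d}$ in $R\le\ln d$ passes. Take $b=\lceil d^{\ln d}\rceil$, $r=2R$ and $g=\max\{25,\lceil8C_0\rceil\}$. The inputs in Theorem~\ref{thm:lower} have $\log n=O(d)$. On such inputs, the algorithm gives a protocol with $r$ messages and $\poly(d)$ bits, which is at most $b$ for large $d$. So $g$ must exceed the upper limit in Theorem~\ref{thm:lower}. This means that $R^4=\Omega\big(\sqrt{\ln d}/(\ln\ln d)^{3/2}\big)$.
\end{proof}

\end{document}
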